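# A Decoupled Shrinking Method for Split Equality Equilibrium and Fixed Point Problems in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek $x,y$ with $Ax=By$, where each of $x$ and $y$ solves a monotone generalised mixed equilibrium problem and is a common fixed point of countably many mappings. Mewomo, Alakoya, Taiwo and Gibali proposed separate shrinking projections in the two spaces. We show that their convergence theorem fails on the real line, and we give a convergent method that still treats the two spaces separately. The two spaces are reflexive and carry Bregman distances for which $\phi(x,y_n)\to0$ forces $y_n\to x$. The range space of $A$ and $B$ is an arbitrary Banach space. The mappings are fixed-point closed and satisfy an asymptotic quasi-$\phi$-nonexpansiveness inequality with known constants. If each of the two uncoupled problems is solvable, then either the iterates converge in norm to the solution nearest to the starting point, or no solution exists and a computed value tends to infinity. No uniform convexity, Lipschitz continuity, demiclosedness, boundedness of the solution set, operator norm or constraint qualification is needed. For solvable problems with one quasi-$\phi$-nonexpansive mapping on each side, in smooth $q$-uniformly convex spaces, the best of the first $N$ residuals is $O(N^{-1/q})$. This exponent is sharp for the method.

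**Keywords.** Split equality problem, generalised mixed equilibrium problem, fixed point problem, shrinking projection method, dual ascent.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Given $f:C\times C\to\mathbb R$, $P:C\to E^*$ and $g:C\to\mathbb R\cup\{+\infty\}$, the *Generalised Mixed Equilibrium Problem* asks for $p\in\operatorname{dom}g$ with
$$f(p,y)+\langle y-p,Pp\rangle+g(y)-g(p)\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Its solution set is written $GMEP(f,P,g)$, and $F(T)$ is the fixed point set of a mapping $T$. The case $P=0$, $g=0$ is the equilibrium problem of Blum and Oettli [4].

Moudafi's *Split Equality Problem* [15] links two unknowns through bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. We consider the version with
$$F_1=GMEP(f_1,P_1,g_1)\cap\bigcap_{i\ge1}F(T_i),\qquad F_2=GMEP(f_2,P_2,g_2)\cap\bigcap_{i\ge1}F(S_i),$$
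in which one looks for a point of
$$\Omega=\{(x,y)\in F_1\times F_2:\ Ax=By\}.\tag{1.2}$$
We call a method *decoupled* if it solves all its subproblems in $E_1$ or in $E_2$ alone, and the two sides exchange only elements of $E_3$ and real numbers.

Ma et al. [12], Karahan [10] and Ma, Wang and Cho [13] treated nonexpansive mappings and needed semi-compactness for strong convergence. Godwin, Mewomo and Alakoya [8] gave a Halpern-type method for finite families in $p$-uniformly convex, uniformly smooth spaces. Arguments of Halpern type identify weak cluster points through demiclosedness, which is stronger than fixed-point closedness [3, Example 3.2].

The shrinking projection method of Takahashi, Takeuchi and Kubota [20] needs only closedness [3]. For problems in a single space it extends to reflexive spaces with Kadec–Klee properties [9, 11]. One can also regard (1.2) as a problem in the single space $E_1\times E_2$; see Reich and Tuyen [17] for Hilbert spaces. The shrinking projections then involve both unknowns at once.

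Building on Chidume, Romanus and Nnyaba [5], Mewomo, Alakoya, Taiwo and Gibali [14] proposed the decoupled steps $x_{n+1}=\Pi_{C_{n+1}}x_1$ and $y_{n+1}=\Pi_{Q_{n+1}}y_1$. Their Theorem 3.1 asserts strong convergence when:

- $E_1$ and $E_2$ are $2$-uniformly convex and uniformly smooth;
- the mappings are closed, uniformly Lipschitz and uniformly quasi-$\phi$-asymptotically nonexpansive;
- $\Omega$ is nonempty, bounded and of the form $\Omega_1\times\Omega_2$;
- the step is below a bound involving $\|A\|$ and $\|B\|$.

That theorem is false as stated (Example 5.1). Step 2 of its proof addresses only the sum of the two inequalities defining $C_{n+1}$ and $Q_{n+1}$, whereas each is needed separately. For general $\Omega$, no other choice of sets with $\Omega\subset C_n\times Q_n$ repairs the scheme (Example 5.2).

**Questions.** 1. Does some decoupled method converge strongly under closedness alone?

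2. Can it do so without uniform convexity, Lipschitz continuity, operator norms, or any condition on $\Omega$ beyond nonemptiness?

Theorem 3.1 answers both questions affirmatively, and also detects the case $\Omega=\emptyset$. Each side accumulates its own cuts, and the equation $Ax=By$ enters only through a multiplier in $E_3^*$. The multipliers may tend to infinity while the iterates converge (Example 5.3). We know of no earlier valid decoupled method for (1.2) under these hypotheses. Theorem 3.6 adds a rate in smooth $q$-uniformly convex spaces.

Several ingredients are borrowed. The multiplier step is Uzawa's dual ascent [2], with a test in the spirit of Armijo [1]. For a fixed linear equation on a smooth uniformly convex space, with arbitrary range space, an iteration of this type was analysed by Schöpfer, Louis and Schuster [19]. The division into two cases in Step 3 of our proof, and the use of the Abel–Dini theorem there, follow Temlyakov [21, Lemma 2.1 and Theorem 5.1]. His convergence theorem concerns one uniformly smooth function with a bounded level set. Our dual function changes at every iteration, need not be uniformly smooth, and need not attain its supremum. The alternative in Theorem 3.1 parallels the dichotomy in [3].

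## 2. Preliminaries

All spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $J$ for the normalized duality map, and $\iota_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere.

**Definition 2.1.** Let $E$ be reflexive. A *kernel* on $E$ is a continuous, convex, Gâteaux differentiable function $h:E\to\mathbb R$ such that $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and whose Bregman distance
$$\phi(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle$$
satisfies
$$\phi(x,y_n)\to0\ \Longrightarrow\ y_n\to x.\tag{2.1}$$

For $h=\|\cdot\|^2$, $\phi$ is the Lyapunov functional $\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ used in [14]. Every kernel has the following properties.

**(P1)** $\phi(x,y)\ge0$, with equality only if $x=y$.

**(P2)** $\phi(p,x)=\phi(p,u)+\phi(u,x)+\langle p-u,\nabla h(u)-\nabla h(x)\rangle$.

**(P3)** If $x_n\to x$, then $\nabla h(x_n)\rightharpoonup\nabla h(x)$ [16, Proposition 2.8]. Hence $\phi(p,x_n)\to\phi(p,x)$ for every $p$.

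**(P4)** For each $x$ there is $\varrho>0$ with $\varrho\|\nabla h(y)\|\le1+\phi(x,y)$ for all $y$.

For (P4), choose $\varrho$ with $h(x+d)\le h(x)+1$ whenever $\|d\|\le\varrho$, and use $h(x+d)\ge h(x)-\phi(x,y)+\langle d,\nabla h(y)\rangle$.

**Lemma 2.2.** *Let $E$ be reflexive and smooth, and let $p>1$. Then $\|\cdot\|^p$ is a kernel in each of the following cases:*

*(i) $E$ is locally uniformly convex;*

*(ii) $E$ is strictly convex, and $E$ and $E^*$ have the Kadec–Klee property.*

*Proof.* Only (2.1) needs proof. Let $\phi(x,y_n)\to0$. Since
$$\phi(x,y)\ge\|x\|^p+(p-1)\|y\|^p-p\|x\|\|y\|^{p-1},$$
we have $\|y_n\|\to\|x\|$. We may assume $x\ne0$, and then $\langle x,Jy_n\rangle\to\|x\|^2$.

In case (i), $\langle x+y_n,Jy_n\rangle\to2\|x\|^2$ gives $\|x+y_n\|\to2\|x\|$, so $y_n\to x$.

In case (ii), smoothness shows that every weak cluster point of $\{Jy_n\}$ equals $Jx$. Thus $Jy_n\to Jx$ by the Kadec–Klee property of $E^*$, and $\langle y_n,Jx\rangle\to\|x\|^2$. Strict convexity gives $y_n\rightharpoonup x$, and the Kadec–Klee property of $E$ gives $y_n\to x$. ∎

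Every reflexive space has an equivalent smooth, locally uniformly convex norm [6, Chapter VII]. So every reflexive space has a kernel.

**Assumption 2.3.** Let $E$ be reflexive with kernel $h$. The data $(C,f,P,g,\{T_i\})$ satisfy the following.

**(A1)** $C\subset E$ is closed and convex, $f(x,x)=0$, and $f(x,y)+f(y,x)\le0$ for $x,y\in C$.

**(A2)** For $x,y,z\in C$, $f(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{\theta\downarrow0}f(x+\theta(z-x),y)\le f(x,y)$.

**(A3)** $P$ is monotone and hemicontinuous, and $g$ is proper, convex and lower semicontinuous.

**(A4)** Each $T_i:C\to C$ is *fixed-point closed* [3]: if $x_n\to x$ and $T_ix_n\to x$, then $T_ix=x$.

**(A5)** The set $F=GMEP(f,P,g)\cap\bigcap_iF(T_i)$ is nonempty. For each $i$ there are given numbers $\kappa_i\in[0,1)$, $l_{i,k}\ge1$ and $\varepsilon_{i,k}\ge0$, with $l_{i,k}\to1$ and $\varepsilon_{i,k}\to0$ as $k\to\infty$, such that
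$$\phi(p,T_i^kx)\le l_{i,k}\,\phi(p,x)+\kappa_i\,\phi(x,T_i^kx)+\varepsilon_{i,k}\qquad(p\in F,\ x\in C,\ k\ge1).$$

Quasi-$\phi$-asymptotically nonexpansive mappings satisfy the last inequality with $\kappa_i=\varepsilon_{i,k}=0$. Quasi-$\phi$-nonexpansive mappings satisfy it with, in addition, $l_{i,k}=1$. No uniformity in $i$ is required.

The next lemma is of a standard type (cf. [4, 23]). We prove it because $g$ may take the value $+\infty$.

**Lemma 2.4.** *Assume (A1)–(A3), and put $G(x,y)=f(x,y)+\langle y-x,Px\rangle$. For $x\in E$ and $\gamma>0$ there is a unique $u=K_\gamma x\in\operatorname{dom}g$ with*
$$G(u,y)+g(y)-g(u)+\tfrac1\gamma\langle y-u,\nabla h(u)-\nabla h(x)\rangle\ge0\quad\text{for all }y\in C.\tag{2.2}$$
*Moreover:*

*(i) $\phi(p,K_\gamma x)\le\phi(p,x)$ for $p\in GMEP(f,P,g)$;*

*(ii) if $\inf\gamma_n>0$, $x_n\to\bar x$ and $K_{\gamma_n}x_n\to\bar x$, then $\bar x\in GMEP(f,P,g)$.*

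*Proof.* The bifunction $G$ also satisfies (A1) and (A2). Put $\omega=g+\phi(\cdot,x)/\gamma$ and, for $y\in\operatorname{dom}g$,
$$M_y=\{u\in C:G(y,u)+\omega(u)\le\omega(y)\}.$$
These sets are closed and convex. They are bounded, because $G(y,\cdot)+g$ has a continuous affine minorant and $h$ grows superlinearly. So they are weakly compact.

If $u=\sum_j\theta_jy_j$ is a convex combination of points of $\operatorname{dom}g$, then
$$\sum_i\theta_i\big[G(y_i,u)+\omega(u)-\omega(y_i)\big]\le\sum_{i,j}\theta_i\theta_jG(y_i,y_j)\le0.$$
Hence $u\in\bigcup_iM_{y_i}$. By Fan's lemma [7], a family of compact sets with this covering property has a common point. Call it $u$.

For $y\in\operatorname{dom}g$, $\theta\in(0,1)$ and $y_\theta=u+\theta(y-u)$,
$$0=G(y_\theta,y_\theta)\le\theta G(y_\theta,y)+(1-\theta)\big(\omega(y_\theta)-\omega(u)\big).\tag{2.3}$$
Use $g(y_\theta)-g(u)\le\theta(g(y)-g(u))$, divide by $\theta$ and let $\theta\downarrow0$. This gives (2.2). If $u$ and $u'$ both solve (2.2), adding the two inequalities gives $\phi(u,u')+\phi(u',u)\le0$, so $u=u'$.

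(i) Add (2.2) with $y=p$ to (1.1) with $y=u$. We get $\langle p-u,\nabla h(u)-\nabla h(x)\rangle\ge0$, and (P2) applies.

(ii) For $u_n=K_{\gamma_n}x_n$ and $y\in\operatorname{dom}g$, monotonicity gives
$$G(y,u_n)+g(u_n)\le g(y)+\tfrac1{\gamma_n}\langle y-u_n,\nabla h(u_n)-\nabla h(x_n)\rangle.$$
The last term tends to $0$ by (P3), so $G(y,\bar x)+g(\bar x)\le g(y)$. The argument (2.3), with $\omega=g$ and $u=\bar x$, yields (1.1). ∎

**Definition 2.5.** A *penalty* is a function $\pi:E\to[0,+\infty]$, finite somewhere, such that $\frac12h+\pi$ is convex and lower semicontinuous.

A supremum of penalties is a penalty as long as it is finite somewhere.

**Lemma 2.6.** *Let $\pi$ be a penalty, $a\in E$, and $\xi$ a continuous affine function. Then $\Lambda=\phi(\cdot,a)+\pi+\xi$ has a unique minimiser $w$, and*
$$\Lambda(s)\ge\Lambda(w)+\tfrac12\phi(s,w)\quad\text{for all }s\in E.$$

*Proof.* Write $\Lambda=\frac12h+\eta$ with $\eta$ proper, convex and lower semicontinuous. Since $\pi\ge0$, $\Lambda$ is coercive, so it has a minimiser $w$. Comparing $w$ with $w+\theta(s-w)$ and letting $\theta\downarrow0$ gives
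$$\tfrac12\langle s-w,\nabla h(w)\rangle+\eta(s)-\eta(w)\ge0.$$
The left side equals $\Lambda(s)-\Lambda(w)-\frac12\phi(s,w)$. Uniqueness follows from (P1). ∎

For $x,y\in E$, $l\ge1$ and $\beta\ge0$, define the *cut*
$$\psi[x,y,l,\beta](s)=\inf\{\sigma\ge0:\ \phi(s,y)\le l\phi(s,x)+\beta+2(l-1)\sigma\},\tag{2.4}$$
where $\inf\emptyset=+\infty$. If $l=1$, this is the indicator function of a set defined by one affine inequality. If $l>1$, it equals
$$\frac{[\phi(s,y)-l\phi(s,x)-\beta]^+}{2(l-1)},$$
so $\frac12h+\psi$ is the maximum of $\frac12h$ and a continuous affine function. In both cases $\frac12h+\psi$ is convex and lower semicontinuous. The cuts with $l>1$ replace the error terms of [14], which are suprema over the unknown solution set.

Fix numbers $\gamma_n$ with $\inf\gamma_n>0$, and indices $i_n$ taking every positive integer value infinitely often. Put $k_n=n$. If all $T_i$ are quasi-$\phi$-nonexpansive, we may instead put $k_n=0$, with $T_i^0=I$, $l_{i,k}=1$ and $\kappa_i=\varepsilon_{i,k}=0$. For $x\in C$ let
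$$\psi^x_{i,k}=\psi\big[x,\ T_i^kx,\ l_{i,k},\ \kappa_i\phi(x,T_i^kx)+\varepsilon_{i,k}\big],$$
$$U_n(\pi,x)=\max\big\{\pi,\ \psi[x,K_{\gamma_n}x,1,0],\ \psi^x_{i_n,k_n},\ \psi^x_{i_n,k_n+1}\big\}.\tag{2.5}$$

**Lemma 2.7.** *Under Assumption 2.3, let $\{x_n\}\subset C$, $\pi_1=\iota_C$ and $\pi_{n+1}=U_n(\pi_n,x_n)$. Then $\{\pi_n\}$ is a nondecreasing sequence of penalties vanishing on $F$. If $x_n\to\bar x$ and $\sup_n\pi_n(\bar x)<\infty$, then $\bar x\in F$.*

*Proof.* Every cut in (2.5) vanishes on $F$, by (A5) and Lemma 2.4(i). This proves the first assertion.

Let $\sigma=\sup_n\pi_n(\bar x)<\infty$. By (P3), $\phi(\bar x,x_n)\to0$. The first cut gives $\phi(\bar x,K_{\gamma_n}x_n)\le\phi(\bar x,x_n)$. Hence $K_{\gamma_n}x_n\to\bar x$ by (2.1), and $\bar x\in GMEP(f,P,g)$ by Lemma 2.4(ii).

Fix $i$ and let $n\to\infty$ through the indices with $i_n=i$. Put $u_n=T_i^kx_n$, where $k=k_n$ throughout or $k=k_n+1$ throughout. By (2.4),
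$$\phi(\bar x,u_n)\le l_{i,k}\phi(\bar x,x_n)+\kappa_i\phi(x_n,u_n)+\varepsilon_{i,k}+2(l_{i,k}-1)\sigma=\kappa_i\phi(x_n,u_n)+o(1).$$
By (P4),
$$\phi(x_n,u_n)-\phi(\bar x,u_n)=h(x_n)-h(\bar x)-\langle x_n-\bar x,\nabla h(u_n)\rangle\le o(1)\big(1+\phi(\bar x,u_n)\big).$$
Since $\kappa_i<1$, it follows that $\phi(\bar x,u_n)\to0$, so $u_n\to\bar x$. Thus $T_i^{k_n}x_n\to\bar x$ and $T_i(T_i^{k_n}x_n)\to\bar x$. By (A4), $T_i\bar x=\bar x$. ∎

## 3. Main Results

Let $h_1,h_2$ be kernels on $E_1,E_2$, with Bregman distances $\phi_1,\phi_2$. Give $Z=E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Then $h_1(x)+h_2(y)$ is a kernel on $Z$, with Bregman distance
$$\Phi\big((x,y),(x',y')\big)=\phi_1(x,x')+\phi_2(y,y').$$

**Theorem 3.1.** *Let $E_1,E_2$ be reflexive Banach spaces with kernels $h_1,h_2$. Let $E_3$ be any Banach space, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Suppose that $(C,f_1,P_1,g_1,\{T_i\})$ and $(Q,f_2,P_2,g_2,\{S_i\})$ satisfy Assumption 2.3, with solution sets $F_1,F_2$ and update rules $U_n,U_n'$ as in (2.5). Generate $z_n=(x_n,y_n)$, $\lambda_n$ and $v_n$ as follows.*

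**Algorithm 3.2.** Choose $x_1\in C$, $y_1\in Q$ and $t_1>0$. Put $\lambda_1=0\in E_3^*$, $v_1=0$, $\pi_1=\iota_C$ and $\chi_1=\iota_Q$. For $n\ge1$:

1. Put $\pi_{n+1}=U_n(\pi_n,x_n)$ and $\chi_{n+1}=U_n'(\chi_n,y_n)$.

2. Put $r_n=Ax_n-By_n$. If $r_n=0$, let $e_n=0$. Otherwise choose $e_n\in E_3^*$ with $\|e_n\|=1$ and $\langle r_n,e_n\rangle=\|r_n\|$. Put $\mu_n=\lambda_n+t_ne_n$.

3. Compute, separately,
$$\hat x_n=\operatorname*{argmin}_{s\in E_1}\{\phi_1(s,x_1)+\pi_{n+1}(s)+\langle As,\mu_n\rangle\},$$
$$\hat y_n=\operatorname*{argmin}_{s\in E_2}\{\phi_2(s,y_1)+\chi_{n+1}(s)-\langle Bs,\mu_n\rangle\}.$$
Let $w_n=(\hat x_n,\hat y_n)$, and let $m_n$ be the sum of the two minimum values.

4. If
$$\Phi(w_n,z_n)+4t_n\langle A\hat x_n-B\hat y_n,e_n\rangle\ge2t_n\|r_n\|,\tag{3.1}$$
*accept*: $(z_{n+1},\lambda_{n+1},v_{n+1},t_{n+1})=(w_n,\mu_n,m_n,t_n)$.

   Otherwise *reject*: $(z_{n+1},\lambda_{n+1},v_{n+1},t_{n+1})=(z_n,\lambda_n,v_n,t_n/2)$.

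*Then the algorithm is well defined, $\{v_n\}$ is nondecreasing, and the following hold for the set $\Omega$ in (1.2).*

*(a) If $\Omega\neq\emptyset$, then $\Phi(\cdot,z_1)$ has a unique minimiser $z^*$ on $\Omega$. Moreover $z_n\to z^*$ in norm, $v_n\to\Phi(z^*,z_1)$, and*
$$\Phi(z^*,z_n)\le2\big(\Phi(z^*,z_1)-v_n\big).$$

*(b) If $\Omega=\emptyset$, then $v_n\to\infty$, and $\langle Ax-By,\lambda_n\rangle\ge v_n-\Phi((x,y),z_1)$ for all $(x,y)\in F_1\times F_2$.*

*Proof.* For $z=(x,y)$ put $Lz=Ax-By$, $\Psi_n(z)=\pi_n(x)+\chi_n(y)$ and $\Psi_\infty=\sup_n\Psi_n$. For $1\le n\le\infty$ put
$$\Lambda_n(z,\lambda)=\Phi(z,z_1)+\Psi_n(z)+\langle Lz,\lambda\rangle.$$
By Lemmas 2.6 and 2.7 and induction, the algorithm is well defined and its iterates lie in $C\times Q$. All $\Psi_n$, including $\Psi_\infty$, are penalties on $Z$ that vanish on $F_1\times F_2$. The point $w_n$ minimises $\Lambda_{n+1}(\cdot,\mu_n)$, with value $m_n$. The rest of the proof has four steps.

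**Step 1: Basic inequalities.** Put $j(1)=1$. Put $j(n+1)=n+1$ if iteration $n$ is accepted, and $j(n+1)=j(n)$ otherwise. Then $z_n$ minimises $\Lambda_{j(n)}(\cdot,\lambda_n)$, with value $v_n$. Since $j(n)\le n$, Lemma 2.6 gives
$$\Lambda_n(z,\lambda_n)\ge v_n+\tfrac12\Phi(z,z_n)\quad\text{for all }z\in Z.\tag{3.2}$$
Taking $z=w_n$ and using $\Psi_{n+1}\ge\Psi_n$, we obtain
$$m_n\ge v_n+\tfrac12\Phi(w_n,z_n)+t_n\langle Lw_n,e_n\rangle.\tag{3.3}$$
By (3.1), every accepted iteration therefore satisfies
$$v_{n+1}-v_n\ge\tfrac14\Phi(w_n,z_n)+\tfrac12t_n\|r_n\|.\tag{3.4}$$
So $v_n$ increases to some $\bar v\in[0,\infty]$.

**Step 2: If $\mu_n\to\lambda$ in norm, then $w_n\to w$ and $m_n\to m$, where $w$ minimises $\Lambda_\infty(\cdot,\lambda)$ and $m=\Lambda_\infty(w,\lambda)$.**

By Lemma 2.6,
$$m_n+\tfrac12\Phi(w,w_n)\le\Lambda_{n+1}(w,\mu_n)\le\Lambda_\infty(w,\mu_n)\to m.\tag{3.5}$$
Thus $\Phi(w_n,z_1)+\langle Lw_n,\mu_n\rangle$ is bounded above. By the superlinear growth of the kernel, $\{w_n\}$ is bounded.

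Choose a subsequence along which $m_n$ tends to its lower limit and $w_n\rightharpoonup\bar w$. For fixed $k$, the function $\Lambda_k(\cdot,\lambda)$ is weakly lower semicontinuous, and $\langle Lw_n,\mu_n-\lambda\rangle\to0$. Hence $\Lambda_k(\bar w,\lambda)\le\liminf m_n$. Letting $k\to\infty$ gives
$$m\le\Lambda_\infty(\bar w,\lambda)\le\liminf m_n.$$
Now (3.5) yields $m_n\to m$ and $\Phi(w,w_n)\to0$. By (2.1), $w_n\to w$.

**Step 3: If $\bar v<\infty$, there is $\bar z\in Z$ with**
$$L\bar z=0,\qquad\Phi(\bar z,z_1)+\Psi_\infty(\bar z)\le\bar v.\tag{3.6}$$

Let $\tau_n=\|\lambda_{n+1}-\lambda_n\|$. Then $\tau_n=t_n$ if iteration $n$ is accepted and $r_n\ne0$, and $\tau_n=0$ otherwise. By (3.4),
$$\sum_n\tau_n\|r_n\|\le2\bar v.\tag{3.7}$$

*Case 1: $\sum\tau_n=\infty$.* Put $\sigma_n=\tau_1+\dots+\tau_n$, so that $\|\lambda_n\|\le\sigma_n$ and $\sigma_n\to\infty$. The Abel–Dini theorem states that $\sum_{\tau_n>0}\tau_n/\sigma_n=\infty$. In view of (3.7), there is a subsequence along which $\sigma_n\|r_n\|\to0$. Along it, $r_n\to0$ and $\langle r_n,\lambda_n\rangle\to0$, so
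$$\Phi(z_n,z_1)+\Psi_{j(n)}(z_n)=v_n-\langle r_n,\lambda_n\rangle\to\bar v.$$
This subsequence of $\{z_n\}$ is therefore bounded. Let $\bar z$ be one of its weak cluster points. Then $L\bar z=0$.

Infinitely many iterations are accepted, so $j(n)\to\infty$. Weak lower semicontinuity of $\Phi(\cdot,z_1)+\Psi_k$ gives $\Phi(\bar z,z_1)+\Psi_k(\bar z)\le\bar v$ for every $k$. This is (3.6).

*Case 2: $\sum\tau_n<\infty$.* Then $\lambda_n$ converges in norm to some $\lambda$. The steps $t_n$ of the rejected iterations sum to at most $2t_1$. Hence $\sum\|\mu_n-\lambda_n\|<\infty$, and $\mu_n\to\lambda$. By Step 2, $w_n\to w$ and $m_n\to m$.

We claim that $z_n\to w$. If infinitely many iterations are accepted, this follows from $z_n=w_{j(n)-1}$ for large $n$. Otherwise $z_n$ is eventually a fixed element $z$, and $t_n\to0$. The failure of (3.1) then gives
$$\Phi(w_n,z)<2t_n\|Lz\|+4t_n\|Lw_n\|\to0.$$
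Hence $\Phi(w,z)=0$ and $z=w$. The claim follows.

Suppose that $Lw\neq0$. Then $\|r_n\|\to\|Lw\|>0$ and
$$\big|\langle Lw_n,e_n\rangle-\|r_n\|\big|\le\|Lw_n-Lz_n\|\to0.$$
So for all large $n$, (3.1) holds and $r_n\ne0$. Then $\tau_n=t_n$ is eventually a positive constant, contrary to $\sum\tau_n<\infty$. Therefore $Lw=0$.

If only finitely many iterations were accepted, we would have $z_n=w$, $r_n=0$ and $e_n=0$ for large $n$. But then (3.1) holds trivially, a contradiction. So infinitely many are accepted, and
$$\bar v=\lim m_n=\Lambda_\infty(w,\lambda)=\Phi(w,z_1)+\Psi_\infty(w).$$
Thus $\bar z=w$ satisfies (3.6).

**Step 4: Conclusion.** Suppose that $\bar v<\infty$. By (3.2) and (3.6),
$$\bar v\ge\Lambda_n(\bar z,\lambda_n)\ge v_n+\tfrac12\Phi(\bar z,z_n).$$
Hence the whole sequence $\{z_n\}$ converges in norm to $\bar z$. Since $\Psi_\infty(\bar z)<\infty$, Lemma 2.7 applies in each space and gives $\bar z\in F_1\times F_2$. So $\bar z\in\Omega$.

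Consequently, $\Omega=\emptyset$ forces $\bar v=\infty$. The inequality in (b) is (3.2) restricted to $F_1\times F_2$.

Now let $\Omega\ne\emptyset$. For $p\in\Omega$, (3.2) reads
$$\Phi(p,z_1)\ge v_n+\tfrac12\Phi(p,z_n).\tag{3.8}$$
So $\bar v<\infty$ and $z_n\to\bar z\in\Omega$. By (P3) and (3.6),
$$\Phi(p,z_1)\ge\bar v+\tfrac12\Phi(p,\bar z)\ge\Phi(\bar z,z_1)+\tfrac12\Phi(p,\bar z).$$
Thus $z^*=\bar z$ is the unique minimiser. Taking $p=z^*$ shows that $\bar v=\Phi(z^*,z_1)$, and (3.8) gives the stated estimate. ∎

The following special case contains the setting of [14, Theorem 3.1]. Here $\Pi_\Omega z_1$ denotes the generalized projection, that is, the minimiser of $\Phi(\cdot,z_1)$ on $\Omega$.

**Corollary 3.3.** *Let $E_1,E_2$ be reflexive, smooth and locally uniformly convex, with kernels $\|\cdot\|^2$. Let $E_3,A,B$ be as in Theorem 3.1, and let the equilibrium data satisfy (A1)–(A3). Let each $T_i$ and $S_i$ be closed and quasi-$\phi$-asymptotically nonexpansive, with given constants. If $\Omega\neq\emptyset$, then Algorithm 3.2 converges strongly to $\Pi_\Omega(x_1,y_1)$.*

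*Proof.* Closed mappings are fixed-point closed. Apply Lemma 2.2 and Theorem 3.1. ∎

**Remark 3.4.** (i) Corollary 3.3 reaches the conclusion sought in [14] by a different algorithm, and identifies the limit. It drops $2$-uniform convexity, uniform smoothness, Lipschitz continuity, uniformity in $i$, the boundedness and product form of $\Omega$, and all knowledge of $\|A\|$ and $\|B\|$. In particular it covers every $L^p$ with $1<p<\infty$, whereas $2$-uniform convexity excludes $p>2$.

(ii) In one iteration each side solves one resolvent problem and one minimisation problem. It sends one element of $E_3$ and one real number, such as $A\hat x_n$ and $\phi_1(\hat x_n,x_n)$. A second number is needed only if $v_n$ is monitored.

(iii) If $h_1=\|\cdot\|^2$ and all $l_{i,k}=1$, then $\pi_n=\iota_{C_n}$ for a decreasing sequence of closed convex sets $C_n$, and
$$\hat x_n=\Pi_{C_{n+1}}J^{-1}\big(Jx_1-\tfrac12A^*\mu_n\big).$$
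The coupling has thus been moved from the cuts to the point being projected.

**Corollary 3.5.** *Consider finitely many systems satisfying Assumption 2.3 on spaces $X_1,\dots,X_d$. Let $A_j:X_j\to Y$ be bounded linear operators into a Banach space $Y$, and let $b\in Y$. Replace $Ax-By$ by $\sum_jA_jx^j-b$ in (1.2) and in Algorithm 3.2. Use the term $\langle A_js,\mu_n\rangle$ in the $j$th minimisation, and let $m_n$ be the sum of the minima less $\langle b,\mu_n\rangle$. Then the conclusions of Theorem 3.1 hold, with $\Phi$ the sum of the $d$ Bregman distances.*

*Proof.* Steps 1–4 use only that $L$ is continuous and affine, and that Lemma 2.7 applies in each factor. ∎

We turn to rates. A space is *$q$-uniformly convex*, where $q\ge2$, if its modulus of convexity is at least a positive multiple of $\epsilon^q$. In a smooth space of this kind, the Xu–Roach inequality [22] provides for each $M>0$ a constant $c_M>0$ such that the Lyapunov functional satisfies
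$$\phi(s,s')\ge c_M\|s-s'\|^q\qquad(\|s\|,\|s'\|\le M).\tag{3.9}$$

**Theorem 3.6.** *In Theorem 3.1, let $E_1,E_2$ be smooth and $q$-uniformly convex, with kernels $\|\cdot\|^2$. Let $T_i=T$ and $S_i=S$ be quasi-$\phi$-nonexpansive, take $k_n=0$, and assume $\Omega\ne\emptyset$. Denote by $K_n,K_n'$ the two resolvents used at iteration $n$, and put*
$$R_n=\max\{\|Ax_n-By_n\|,\ \|x_n-Tx_n\|,\ \|y_n-Sy_n\|,\ \|x_n-K_nx_n\|,\ \|y_n-K_n'y_n\|\}.$$
*Then*
$$\min_{n\le N}R_n\le c_0N^{-1/q}\qquad(N\ge1).$$
*The constant $c_0$ depends only on $q$, $t_1$, the constants in (3.9), and upper bounds for $\|A\|$, $\|B\|$, $\|z_1\|$ and $\|z^*\|$.*

*Proof.* Put $a=\max\{1,\|A\|+\|B\|\}$ and $D=\Phi(z^*,z_1)$. Theorem 3.1 gives $\Phi(z^*,z_n)\le2D$. By Lemma 2.6 and (3.3),
$$\tfrac12\Phi(z^*,w_n)\le D-m_n\le D+t_1a\|w_n\|.$$
Recall that $\Phi(z,z')\ge(\|z\|-\|z'\|)^2$, and that $T,S,K_n,K_n'$ do not increase the $\phi$-distance from the components of $z^*$. So $z_n$, $w_n$, $Tx_n$, $Sy_n$, $K_nx_n$ and $K_n'y_n$ all have norm at most some $M$ depending only on the listed quantities.

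Let $c=c_M$ serve for both spaces, and put $\delta_n=(\Phi(w_n,z_n)/c)^{1/q}$. Then
$$\|\hat x_n-x_n\|\le\delta_n,\qquad\|\hat y_n-y_n\|\le\delta_n,\qquad\|Lw_n-r_n\|\le a\delta_n.$$
Since $\pi_{n+1}(\hat x_n)<\infty$, we have $\phi_1(\hat x_n,Tx_n)\le\phi_1(\hat x_n,x_n)$. Hence $\|\hat x_n-Tx_n\|\le\delta_n$ and $\|x_n-Tx_n\|\le2\delta_n$. The same argument applies to $S$, $K_n$ and $K_n'$. Therefore
$$R_n\le\max\{\|r_n\|,2\delta_n\}.\tag{3.10}$$

Let $\epsilon=\min_{n\le N}R_n$. We may assume $\epsilon>0$, and we have $\epsilon\le2aM$.

If iteration $n\le N$ is rejected, then $\langle Lw_n,e_n\rangle\ge\|r_n\|-a\delta_n$ gives
$$c\delta_n^q+2t_n\|r_n\|<4at_n\delta_n.$$
So $\|r_n\|<2a\delta_n$, and (3.10) gives $\epsilon\le2a\delta_n$. It follows that
$$t_n>\frac{c\,\delta_n^{q-1}}{4a}\ge\frac c2(2a)^{-q}\epsilon^{q-1}.$$
Consequently
$$t_n\ge c'\epsilon^{q-1}\quad(n\le N+1),\qquad c'=\min\Big\{t_1(2aM)^{1-q},\ \frac c4(2a)^{-q}\Big\}.$$
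At most $\log_2\big(t_1/(c'\epsilon^{q-1})\big)\le(2aMt_1/c')\,\epsilon^{-q}$ of the first $N$ iterations are thus rejected.

By (3.4) and (3.10), each accepted iteration $n\le N$ increases $v_n$ by at least $\min\{2^{-q-2}c,\ c'/2\}\,\epsilon^q$. The total increase is at most $D\le(\|z^*\|+\|z_1\|)^2$. Adding the two counts gives $N\le c_0^q\epsilon^{-q}$, with $c_0$ as described. ∎

## 4. Applications

### 4.1. Split equality convex minimisation problem

Conditions (A1)–(A3) are unaffected by a change to an equivalent norm. Without fixed point constraints, reflexivity is therefore the only geometric requirement.

**Theorem 4.1.** *Let $E_1,E_2$ be arbitrary reflexive spaces, and let $E_3,A,B$ be as in Theorem 3.1. Suppose that the equilibrium data satisfy (A1)–(A3), and that $Ax=By$ for some $x\in GMEP(f_1,P_1,g_1)$ and $y\in GMEP(f_2,P_2,g_2)$. Then Algorithm 3.2, with $T_i=S_i=I$ and any kernels, converges strongly to such a pair. In particular, if $f_j=0$ and $P_j=0$, the limit consists of a minimiser $x$ of $g_1$ and a minimiser $y$ of $g_2$ with $Ax=By$.*

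*Proof.* Kernels exist by the remark after Lemma 2.2. The identity satisfies (A4) and the inequality in (A5). Apply Theorem 3.1(a). ∎

### 4.2. Split equality variational inclusion problem

**Theorem 4.2.** *Let $E_1,E_2,E_3,A,B$ and the kernels be as in Corollary 3.3. Let $M_i:E_1\to2^{E_1^*}$ and $N_i:E_2\to2^{E_2^*}$, $i\ge1$, be maximal monotone. Suppose that*
$$\Omega=\Big\{(x,y):\ x\in\bigcap_iM_i^{-1}0,\ \ y\in\bigcap_iN_i^{-1}0,\ \ Ax=By\Big\}\neq\emptyset.$$
*Take $C=E_1$, $Q=E_2$, zero equilibrium data, $T_i=(J+M_i)^{-1}J$ and $S_i=(J+N_i)^{-1}J$. Then Algorithm 3.2 converges strongly to $\Pi_\Omega(x_1,y_1)$.*

*Proof.* In a reflexive, smooth, strictly convex space, $(J+M_i)^{-1}$ is single-valued and everywhere defined [18]. Clearly $F(T_i)=M_i^{-1}0$. Since $Jx-JT_ix\in M_iT_ix$, monotonicity and (P2) show that $T_i$ is quasi-$\phi$-nonexpansive.

If $x_n\to x$ and $T_ix_n\to x$, then $Jx_n-JT_ix_n\rightharpoonup0$ by (P3). Maximality gives $0\in M_ix$, so $T_i$ is fixed-point closed. The same holds for $S_i$, and Theorem 3.1 applies. ∎

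## 5. Examples

In all the examples the kernels are $\|\cdot\|^2$, $C=E_1$, $Q=E_2$, and the equilibrium data vanish. The resolvents are then the identity.

**Example 5.1 (Theorem 3.1 of [14] fails).** Let $E_1=E_2=E_3=\mathbb R$, $A=B=I$, $T_i=I$ and $S_i=0$. Then $\Omega=\{0\}\times\{0\}$.

In the notation of [14], take $l_n=k_n=1$, $\rho=\frac14$, $\alpha_{n,i}=2^{-i-1}$ for $i\ge0$, $x_1=0$ and $y_1=1$. All hypotheses of that theorem hold. Its first iteration gives $e_1=-1$, $s_1=\frac14$, $u_1=z_1=\frac18$ and $\delta_1=0$. Hence
$$C_2=\{s:|s-\tfrac18|\le|s|\}=[\tfrac1{16},\infty).$$
Every later $x_n$ that is defined lies in $C_2$. So the sequence cannot converge to the only solution.

**Example 5.2 (separate projections of fixed points $x_1,y_1$ cannot work in general).** Let all three spaces be $\mathbb R$, let $A=B=I$, and let $T_i=S_i$ be the projection onto $[0,1]$. Then $\Omega=\{(s,s):0\le s\le1\}$. Take $x_1=0$ and $y_1=1$.

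Any closed convex sets with $\Omega\subset C_n\times Q_n$ satisfy $0\in C_n$ and $1\in Q_n$. Hence $(\Pi_{C_n}x_1,\Pi_{Q_n}y_1)=(0,1)\notin\Omega$ for every $n$.

**Example 5.3 (unbounded multipliers).** Let all three spaces be the Euclidean plane, and let $A=B=I$. Let $T_i$ and $S_i$ be the projections onto the closed unit discs $F_1$ and $F_2$ centred at $(0,1)$ and $(0,-1)$. Take $x_1=y_1=(1,0)$. Theorem 3.1 gives $z_n\to0$ and $v_n\to2$.

If $\{\lambda_n\}$ had a cluster point $\lambda$, then (3.2) would imply
$$\|x-x_1\|^2+\|y-y_1\|^2+\langle x-y,\lambda\rangle\ge2\quad\text{on }F_1\times F_2.$$
At $x=(\theta,1-\sqrt{1-\theta^2})$ and $y=(\theta,\sqrt{1-\theta^2}-1)$, the left side is $2-4\theta+O(\theta^2)$. This is less than $2$ for small $\theta>0$. Hence $\|\lambda_n\|\to\infty$.

**Example 5.4 (the exponent in Theorem 3.6 is sharp for Algorithm 3.2).** Fix $q\ge2$ and $N\ge1$. Let $E_1=\ell_q^N$, $E_2=\mathbb R$ and $E_3=\ell_\infty^N$. Choose $b\in\mathbb R^N$ with distinct coordinates in $[\frac12N^{-1/q},N^{-1/q}]$. Put
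$$Ax=x,\qquad By=yb,\qquad T=I,\qquad S\equiv1,\qquad x_1=0,\qquad y_1=1,\qquad t_1=1.$$
Then $z^*=(b,1)$, $\|z^*\|\le\sqrt2$ and $\|A\|,\|B\|\le1$. Since $E_1$ is a subspace of $\ell_q$, the constant $c_0$ can be chosen independently of $N$.

Here $\pi_n=0$, so $x_n=J^{-1}(-\lambda_n/2)$ has the same support as $\lambda_n$. The functional $e_n\in\ell_1^N$ is supported on coordinates at which $|r_n|$ is largest. Outside the support of $\lambda_n$, the coordinates of $r_n$ are $-y_nb_i$. These have distinct moduli unless they all vanish. Hence each iteration enlarges the support of $\lambda_n$ by at most one coordinate.

For $n\le N$, some coordinate of $x_n$ is therefore zero, and
$$R_n\ge\max\{|y_n-1|,\ \tfrac12N^{-1/q}|y_n|\}\ge\tfrac14N^{-1/q}.$$

## 6. Conclusion

Separate shrinking projections of fixed starting points do not solve (1.2) in general. Under Assumption 2.3, linking the two subproblems by one adaptively updated multiplier gives strong convergence to the nearest solution whenever a solution exists. Otherwise the computed values $v_n$ tend to infinity.

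The method assumes exact solution of its subproblems, retains all earlier cuts, and uses the constants in (A5). The bifunctions are monotone, so the pseudomonotone case treated in [8] is not covered. The rate in Theorem 3.6 concerns the best residual, not the distance to the solution.
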